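# Efficiently learning Ising models on every learnable family of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the graph of an Ising model from i.i.d. samples when the couplings have arbitrary signs and the degrees are unbounded. Known algorithms for general graphs have cost exponential in the largest weighted degree. This is necessary for some families of graphs, and far from necessary for others.

We show that, in zero field, a single algorithm learns every family of graphs closed under relabeling and edge deletion. Its runtime is polynomial in the number of nodes $p$ and in the minimax sample complexity of the family. The only obstruction is a pair of spins that almost never disagree in the ferromagnet on the same graph. For classes also closed under disjoint unions, the same obstruction gives the exact temperature threshold for learning from $O(\log p)$ samples. The proofs rest on an isolation property of random clusters, and on an extension of the Ding–Song–Sun inequality to couplings of arbitrary sign.

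## 1 Introduction

There are two basic positive results on learning the graph of an Ising model. Chow and Liu [CL68] learn trees, whatever their degrees. Bresler [Bre15] learns graphs of bounded degree, whatever their cycles, signs and temperature. Neither result contains the other, and [Bre15] closes by suggesting an extension to graphs of unbounded degree and low average degree.

Low average degree is not enough. In the ferromagnet on $K_{2,p-2}$ the two hubs agree except with exponentially small probability, so an edge between them cannot be detected. This raises two questions. Which families of graphs can be learned from a reasonable number of samples? Can each such family be learned efficiently? We answer both in the minimax framework of [Bre15] with zero field.

### 1.1 Complexity of learning beyond bounded degree

The best general algorithms [VMLC16, KM17, WSD19] use $e^{O(\lambda)}\log p$ samples for a fixed minimum coupling, where the *width* $\lambda$ is the largest total interaction at a node. Exponential dependence on $\lambda$ is necessary in the worst case [SW12]. The same estimators also succeed on the Sherrington–Kirkpatrick model, where random signs keep the local fields small [GM24, CK25].

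These methods fit the distribution of one spin given all the others. That distribution can be uninformative even when learning is easy. Join the centers of two stars with $p/2$ nodes each. Each center is determined by its leaves up to an exponentially small error, so single-spin conditional distributions say almost nothing about the middle edge.

Other results for unbounded degree require more structure. Examples are local separation together with correlation decay [ATHW12, WSN13], and incoherence conditions with few hubs [TR14]. Maximum likelihood is not an efficient option, since approximating the partition function is NP-hard already for bounded-degree antiferromagnets [SS12].

On the negative side, [SW12] and [STDR14] prove lower bounds for particular families by finding strongly correlated pairs of nodes. We show that such pairs are the only obstruction, both statistically and computationally.

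### 1.2 Results

Fix $0<\alpha\le\beta$. We consider models with zero field whose nonzero couplings have magnitudes in $[\alpha,\beta]$ and arbitrary signs. For a family $\mathcal G$ of graphs on $p$ nodes, let $n^*(\mathcal G)$ be the minimax number of samples needed for exact recovery, with no limit on computation. Let
$$\delta(G,\beta)=\min_{u\ne v}\mathsf P(X_u\ne X_v),$$
where $X$ is the ferromagnet with coupling $\beta$ on every edge of $G$. Put $\delta(\mathcal G,\beta)=\inf_{G\in\mathcal G}\delta(G,\beta)$.

**Theorem 1.1 (Learnable families are efficiently learnable).** *There are an absolute constant $c$, a constant $C=C(\alpha,\beta)$, and an algorithm that is given only $\alpha,\beta$ and samples, with the following property. Let $\mathcal G$ be any family of graphs on $p$ nodes closed under relabeling and edge deletion. For every model on a graph in $\mathcal G$, with probability at least $3/4$ the algorithm outputs the graph using at most $C\,(p/\delta(\mathcal G,\beta))^c$ samples and time. Conversely,*
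$$n^*(\mathcal G)\ge \frac{e^{-2\beta}}{2\,\delta(\mathcal G,\beta)}.$$
*In particular, the runtime is polynomial in $p$ and $n^*(\mathcal G)$.*

The exponent $c$ is large, and we have not tried to optimize it. Our second theorem concerns the high-dimensional regime.

**Theorem 1.2 (Threshold for logarithmic sample complexity).** *Let $\mathcal G$ be a class of finite graphs closed under isomorphism, subgraphs and disjoint unions. Let $\mathcal G_p$ be its members on $p$ nodes, and put $\beta^*=\sup\{b\ge0:\delta(\mathcal G,b)>0\}$.*

1. *If $\beta<\beta^*$, then $\mathcal G_p$ can be learned from $O(\log p)$ samples in polynomial time.*
2. *If $\beta>\beta^*$, then $n^*(\mathcal G_p)/\log p\to\infty$.*

In part 1 the exponent of the runtime depends on $\mathcal G,\alpha,\beta$. That part also holds with arbitrary external fields, provided the single-spin marginals are bounded away from $0$ and $1$.

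Some examples show the scope of these theorems. If any two nodes are separated by a cut of at most $k$ edges, then flipping one side of the cut shows $\delta\ge e^{-2\beta k}/2$. So $\beta^*=\infty$ both for forests and for bounded degree. Small cuts are not needed: the class generated by two nodes joined by $2^\ell$ paths of length $\ell$, for $\ell\ge2$, has $\tanh\beta^*=1/2$. Corollary 4.3 treats scale-free random graphs.

Each theorem rests on a structural property. The first concerns the Fortuin–Kasteleyn clusters of the model.

**Proposition 1.3 (Isolation, informal).** *In any set of nodes, at least half have probability $(\delta/p)^{O(1)}$ of being the only member of the set in their cluster.*

Given this, the algorithm is natural. It builds clusters from the couplings already learned, and fits the conditional distribution of the sign of a whole cluster. A hub cannot flip alone, but it can flip together with its cluster. Each round halves the set of nodes whose couplings are not yet known.

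**Proposition 1.4 (Influence, informal).** *Under arbitrary signs and fields, the influence of one spin on another is at most their correlation in the zero-field ferromagnet with the same coupling magnitudes.*

Section 2 gives definitions, and Section 3 introduces our loss function. Section 4 states the algorithm. Section 5 proves it correct using two propositions, which are proved in Sections 6 and 7. Section 8 proves Proposition 1.4 and the first part of Theorem 1.2. Section 9 contains the lower bounds, and Section 10 lists open questions.

### 1.3 Other related work

Our loss combines Besag's pseudolikelihood [Bes75] with the cluster moves of [SW87, ES88]. Using only part of each coupling to form clusters is Higdon's partial decoupling [Hig98].

Proposition 1.3 is a probabilistic analogue of a consequence of the Gomory–Hu theorem [GH61]: if all pairs of terminals have small cuts, then many terminals have small isolating cuts. Its proof uses an inequality of van den Berg, Häggström and Kahn [BHK06], and a lemma of Kozma and Nitzan [KN24].

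For ferromagnetic couplings, Proposition 1.4 is due to Ding, Song and Sun [DSS23]. We have not seen the signed version stated. Section 8 combines it with an argument in the style of Duminil-Copin and Tassion [DT16], and with a variant of the max–min test of [WSN13].

## 2 Preliminaries

### 2.1 Ising model

Let $V$ be a set of $p\ge2$ nodes. For a pair $e=\{i,j\}$ write $x_e=x_ix_j$. The Ising model is the distribution
$$P_\theta(x)\propto\exp\Big(\sum_e\theta_ex_e+\sum_i\theta_ix_i\Big),\qquad x\in\{-1,+1\}^V.$$
Its graph consists of the pairs with $\theta_e\neq0$. The fields $\theta_i$ are zero except in Remark 4.2 and Section 8. Let $\Omega_{\alpha,\beta}(G)$ be the set of models with graph $G$ and $\alpha\le|\theta_e|\le\beta$ on every edge. Define
$$\delta(\theta)=\min_{u\ne v}P_{|\theta|}(X_u\ne X_v)\in(0,\tfrac12].$$
By Griffiths' inequality, correlations in a ferromagnet increase with the couplings. Hence $\delta(\theta)\ge\delta(G,\beta)$ for $\theta\in\Omega_{\alpha,\beta}(G)$.

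### 2.2 Graphical model learning

We define $n^*(\mathcal G)$ as the least $n\ge1$ for which some estimator, given $n$ samples, outputs $G$ with probability at least $3/4$ for all $G\in\mathcal G$ and $\theta\in\Omega_{\alpha,\beta}(G)$.

### 2.3 Random clusters

For a set $\omega$ of *open* edges, let $k(\omega)$ be the number of its connected components, or *clusters*. Let $C(v)$ be the node set of the cluster of $v$. The random-cluster measure of $|\theta|$ is
$$\phi(\omega)\propto2^{k(\omega)}\prod_{e\in\omega}\big(e^{2|\theta_e|}-1\big).$$
We use the following facts. The first four are in [Gri06].

**(F1)** Two increasing events, or two decreasing events, are positively correlated (FKG). This remains true after conditioning on the states of some edges, and the conditional law is increasing in those states.

**(F2)** We have $\phi(u\leftrightarrow v)=\mathsf E_{|\theta|}X_uX_v$. Thus $\phi(u\not\leftrightarrow v)\ge2\delta(\theta)$ for $u\neq v$.

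**(F3)** Given all other edges, $e$ is open with probability $\tanh|\theta_e|$ or $1-e^{-2|\theta_e|}$. In particular it is closed with probability at most $e^{-|\theta_e|}$.

**(F4)** Given $C(u)=K$, or given that all edges meeting $K$ are closed, the edges inside $V\setminus K$ follow the random-cluster measure of that induced subgraph.

**(F5)** [BHK06, Theorem 2.1] Let $S,S'$ be disjoint sets of nodes, and let $\mathcal C_S$ be the set of open edges connected to $S$. Given $S\not\leftrightarrow S'$, an increasing function of $\mathcal C_S$ and an increasing function of $\mathcal C_{S'}$ are negatively correlated.

To connect clusters with samples, let $X\sim P_\theta$, and let the $\xi_e$ be independent and uniform on $[0,1]$. For any coupling vector $\psi$ set
$$\omega_\psi=\{e:\ \psi_eX_e>0,\ \xi_e\le1-e^{-2|\psi_e|}\}.$$
A direct calculation gives
$$\mathsf P(X=x,\ \omega_\psi=\omega)\propto e^{\sum_e(\theta_e-\psi_e)x_e}\prod_{e\in\omega}\big(e^{2|\psi_e|}-1\big)\mathbf 1\{\psi_ex_e>0\}.\tag{1}$$

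**Lemma 2.1** ([New94])**.** *Given $\omega_\theta$, flipping all spins of any cluster preserves the law of $X$. Moreover, $\mathsf P(\omega_\theta\in A)\ge\phi(A)$ for every decreasing event $A$.*

*Proof.* Take $\psi=\theta$ in (1). Given $\omega$, the spins are uniform over the configurations satisfying all edges of $\omega$. There are $2^{k(\omega)}$ of these, or none. So the law of $\omega_\theta$ is $\phi$ conditioned on a decreasing event, and (F1) applies. ∎

## 3 Measuring fit on clusters

Fix a current estimate $\hat\theta$, and let $\hat C(u)$ be the cluster of $u$ in $\omega_{\hat\theta}$. This can be generated from a sample without knowing $\theta$. For a coupling vector $a$ put
$$H_u(a)=\sum_{i\in\hat C(u),\ j\notin\hat C(u)}a_{ij}X_iX_j.$$
With $g(z)=\log(1+e^{-2z})$, define the convex loss
$$L(\psi)=\frac1p\sum_u\mathsf E\,g\big(H_u(\psi-\hat\theta)\big).$$
When $\hat\theta=0$ this is the usual pseudolikelihood loss. The next lemma shows that $\theta$ minimizes $L$ however poor $\hat\theta$ is.

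**Lemma 3.1.** *For all $\hat\theta$ and $\psi$,*
$$L(\psi)-L(\theta)\ge\frac1{2e^2p}\sum_u\mathsf E\Big[e^{-2|H_u(\theta-\hat\theta)|}\min\{H_u(\psi-\theta)^2,1\}\Big].$$

*Proof.* Fix $u$, and write $z=H_u(\theta-\hat\theta)$ and $y=H_u(\psi-\theta)$. Since $g''(s)=\cosh^{-2}s\ge e^{-2|s|}$,
$$g(z+y)-g(z)-g'(z)y\ge\tfrac12e^{-2|z|-2}\min\{y^2,1\}.$$
Condition on $\omega_{\hat\theta}$, and on $X$ up to a flip of $\hat C(u)$. The flip negates both $z$ and $y$. By (1), each of the two configurations has probability proportional to its value of $e^z$. The function $e^zg'(z)=-1/\cosh z$ is even, so $\mathsf E[g'(z)y]=0$. ∎

Let $\hat L$ be the empirical version of $L$ from $n_0$ independent samples, each with its own variables $\xi_e$. Let $\mathcal B=[-\beta,\beta]^{\binom p2}$.

**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. Let $\hat\theta\in\mathcal B$, let $\tau,\zeta\in(0,\frac12]$, and let*
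$$n_0=\Big\lceil C_0(1+\beta)^2p^6\tau^{-2}\log\frac{(1+\beta)p}{\tau\zeta}\Big\rceil.$$
*Then $\sup_{\mathcal B}|\hat L-L|\le\tau$ with probability at least $1-\zeta/p$.*

*Proof.* On $\mathcal B$, the loss of one sample lies in $[0,1+\beta p^2]$ and is $p^2$-Lipschitz in the maximum norm. Take a net of radius $\tau/(4p^2)$ with at most $(1+8\beta p^2/\tau)^{p^2}$ points. Apply Hoeffding's inequality with deviation $\tau/2$ at each point, and take a union bound. ∎

## 4 Algorithm

The algorithm computes a confidence interval for every coupling. It then builds the next clusters from the point of each interval nearest to zero. This ensures that its clusters are contained in the true clusters.

> **LearnByClusters**$(\beta,\tau,\zeta)$
>
> Set $\hat\theta=0$. Divide $[-\beta,\beta]$ into $\lceil2\beta/\tau\rceil$ equal closed cells. Repeat the following $T=\lceil\log_2p\rceil$ times.
>
> 1. Form $\hat L$ from $\hat\theta$ and $n_0$ fresh samples.
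> 2. For each pair $e$ and cell $D$, compute a value $m(e,D)$ that exceeds $\min\{\hat L(\psi):\psi\in\mathcal B,\ \psi_e\in D\}$ by an amount in $[0,\tau]$.
> 3. Let $\mathcal I_e$ be the convex hull of the cells $D$ with $m(e,D)\le\min_{D'}m(e,D')+3\tau$.
> 4. Let $\hat\theta_e$ be the point of $\mathcal I_e$ nearest to $0$.
>
> Output the last intervals $\mathcal I_e$.

Step 2 minimizes a Lipschitz convex function over a box. Using projected gradient descent, the total runtime is polynomial in $p$, $1+\beta$, $1/\tau$ and $\log(1/\zeta)$.

**Theorem 4.1.** *Let $\theta\in\mathcal B$ and $\epsilon>0$. Write $\delta=\delta(\theta)$ and define*
$$\gamma=\Big(\frac{\delta^3}{3p}\Big)^2,\qquad\epsilon^*=\min\Big\{\epsilon,\frac{\gamma^2}{16p^2}\Big\},\qquad\tau^*=\frac{\gamma^4(\epsilon^*)^2}{2^{16}p^{21}}.$$
*With probability at least $1-\zeta$, the output of LearnByClusters satisfies the following for every pair $e$.*

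1. *$\theta_e\in\mathcal I_e$.*
2. *If $\tau\le\tau^*$, then $\mathcal I_e\subseteq[\theta_e-\epsilon,\theta_e+\epsilon]$.*

Part 1 holds for every $\tau$, so the algorithm does not need to know $\delta$.

*Proof of the upper bound in Theorem 1.1.* For $k=1,2,\dots$, run the algorithm with $\tau=2^{-k}$ and $\zeta=2^{-k-2}$. Stop when all intervals are shorter than $\alpha$, and output the pairs with $0\notin\mathcal I_e$. With probability at least $3/4$, Theorem 4.1 with $\epsilon=\alpha/3$ holds for every run. Then the output is correct, and we stop no later than the first $k$ with $2^{-k}\le\tau^*$. ∎

**Remark 4.2.** A model with fields reduces to one without. Add a node $0$ with couplings $\theta_{0i}=\theta_i$, and replace each sample $X$ by $(s,sX)$ for an independent uniform sign $s$. Theorem 4.1 then applies, with $\delta$ computed in the enlarged model.

**Corollary 4.3 (Scale-free graphs).** *Let $G$ contain each pair $ij$ independently with probability $\min\{1,w_iw_j/W\}$, where $w_i>0$ and $W=\sum_iw_i$. Suppose $\sum_iw_i^2/W\le\nu$ for a constant $\nu$ with $(1-e^{-2\beta})\nu<1$. Then with probability $1-o(1)$ over $G$, every model in $\Omega_{\alpha,\beta}(G)$ is learned in polynomial time.*

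This includes power-law weights with any exponent above $3$, for which the width is $p^{\Omega(1)}$.

*Proof.* Let $r=1-e^{-2\beta}$, and fix $r'$ with $r<r'<\min\{1,1/\nu\}$. Keep each edge of $G$ with probability $r'$. The expected number of kept paths between two given nodes is at most $s=r'\nu/(1-r'\nu)$. So $m$ edge-disjoint such paths exist with probability at most $s^m/m!$. This is $o(p^{-2})$ for $m=\lceil\log p\rceil$.

By Markov's inequality and Menger's theorem, with probability $1-o(1)$ over $G$, each pair has conditional probability at least $1/2$ of being separated by removing fewer than $m$ kept edges. Thinning from $r'$ to $r$ removes these edges with probability at least $(1-r/r')^m$. By (F2) and (F3), $\delta(G,\beta)\ge\frac14(1-r/r')^m=p^{-O(1)}$. ∎

## 5 Algorithm correctness

By Lemma 3.2 and a union bound, with probability at least $1-\zeta$ we have $\sup_{\mathcal B}|\hat L-L|\le\tau$ in every round. We assume this throughout the section.

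### 5.1 Validity of the intervals

**Lemma 5.1.** *In every round, $\theta_e\in\mathcal I_e$. Each cell selected for $e$ in Step 3 contains $\psi_e$ for some $\psi\in\mathcal B$ with $L(\psi)\le L(\theta)+6\tau$.*

*Proof.* Since $\theta$ minimizes $L$, we have $|\min_{\mathcal B}\hat L-L(\theta)|\le\tau$. Also, $\min_Dm(e,D)$ lies in $[\min\hat L,\min\hat L+\tau]$.

A cell containing $\theta_e$ has $m(e,D)\le L(\theta)+2\tau\le\min\hat L+3\tau$, so it is selected. Any selected cell has a minimizer $\psi$ with $\hat L(\psi)\le\min\hat L+4\tau\le L(\theta)+5\tau$. ∎

This proves part 1 of Theorem 4.1. It also shows that $\hat\theta_e$ always lies between $0$ and $\theta_e$.

### 5.2 Key structural result and progress in each round

For $v\in U\subseteq V$, let $I_v^U$ be the decreasing event $\{v\not\leftrightarrow U\setminus\{v\}\}$.

**Proposition 5.2.** *For every $U\subseteq V$,*
$$\prod_{v\in U}\phi(I_v^U)\ge\Big(\frac{\delta^3}{3p}\Big)^{|U|}=\gamma^{|U|/2}.$$

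For the analysis, define
$$U_1=V,\qquad U_{t+1}=\{v\in U_t:\phi(I_v^{U_t})<\gamma\}.$$
The proposition gives $|U_{t+1}|<|U_t|/2$ whenever $U_t$ is nonempty, so $U_{T+1}=\varnothing$. Let $E_t$ be the set of pairs with an endpoint outside $U_t$. Thus $E_1$ is empty and $E_{T+1}$ contains all pairs.

**Proposition 5.3.** *Suppose that each $\hat\theta_e$ lies between $0$ and $\theta_e$, and that*
$$\sum_{e\in E_t}|\theta_e-\hat\theta_e|\le\gamma^2/32.\tag{2}$$
*If $0<\rho<1$ and $L(\psi)-L(\theta)\le\gamma^4\rho^2/(256p)$, then $|\psi_e-\theta_e|\le3p^{10}\rho$ for all $e\in E_{t+1}$.*

*Proof of part 2 of Theorem 4.1.* Take $\rho=\epsilon^*/(6p^{10})$. Then $6\tau\le\gamma^4\rho^2/(256p)$ and $\tau\le\epsilon^*/2$.

Condition (2) is vacuous before round $1$. Suppose it holds before round $t$. By Lemma 5.1 and Proposition 5.3, for $e\in E_{t+1}$ every point of $\mathcal I_e$ is within $3p^{10}\rho+\tau\le\epsilon^*$ of $\theta_e$. There are at most $p^2/2$ pairs, so (2) holds before round $t+1$. The case $t=T$ gives the theorem. ∎

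## 6 Proof of Proposition 5.2

We first find one node that can be isolated.

**Lemma 6.1.** *Every nonempty $U$ contains a node $v$ with $\phi(I_v^U)>\delta^2/|U|$.*

*Proof.* Let $k=|U|$ and $N(v)=|C(v)\cap U|$. Put $Q_j=\max_{v\in U}\phi(N(v)\le j)$. Fix $j\ge2$, and let $u$ attain $Q_j$. For $v\in U\setminus\{u\}$ define the decreasing events
$$A_v=\{|(C(u)\cup C(v))\cap U|\le j\},\qquad D_v=\{u\not\leftrightarrow v\}.$$
If $2\le N(u)\le j$, then $A_v$ holds for some $v\in C(u)\cap U$ other than $u$. Hence $Q_j\le Q_1+\sum_v\phi(A_v)$.

On $A_v\cap D_v$, both $N(u)$ and $N(v)$ are at most $j-1$. By (F1) and then (F5),
$$\phi(A_v)\phi(D_v)\le\phi\big(N(u)\le j-1,\ N(v)\le j-1,\ D_v\big)\le\frac{Q_{j-1}^2}{\phi(D_v)}.$$
Since $\phi(D_v)\ge2\delta$, we obtain
$$Q_j\le Q_1+\frac k{4\delta^2}Q_{j-1}^2.$$
If $Q_1\le\delta^2/k$, induction gives $Q_j\le2\delta^2/k<1$ for all $j$. This contradicts $Q_k=1$. ∎

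The next lemma and its proof are from [KN24, Lemma 2], where they are given for independent percolation.

**Lemma 6.2.** *For $i\notin U$, we have $\sum_{v\in U}\phi(i\leftrightarrow v\mid I_v^U)\le1$.*

*Proof.* Let $I$ be the event that the nodes of $U$ lie in distinct clusters. Given $I_v^U$, this is a decreasing function of $\mathcal C_{U\setminus\{v\}}$. So (F5) gives $\phi(i\leftrightarrow v\mid I_v^U)\le\phi(i\leftrightarrow v\mid I)$. On $I$, the events $\{i\leftrightarrow v\}$ are disjoint. ∎

We now prove the proposition by induction on $|U|$. The case $|U|\le1$ is trivial. Let $w$ be given by Lemma 6.1, and put $U'=U\setminus\{w\}$. For $v\in U'$,
$$\phi(I_v^U)=\phi(I_v^{U'})(1-m_v),\qquad\text{where } m_v=\phi(w\leftrightarrow v\mid I_v^{U'}).$$
We have $\sum_vm_v\le1$ by Lemma 6.2, and $m_v\le1-\delta$ by (F1) and (F2). Concavity of $\log(1-m)$ gives $1-m\ge\delta^{m/(1-\delta)}$ on $[0,1-\delta]$. Therefore
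$$\prod_{v\in U'}(1-m_v)\ge\delta^{1/(1-\delta)}\ge\delta/e.$$
Passing from $U'$ to $U$ thus multiplies the product by at least $(\delta^2/p)(\delta/e)\ge\delta^3/(3p)$. ∎

## 7 Proof of Proposition 5.3

The difficulty is that errors on other pairs could cancel the error on a given pair. Losing a factor $p$ at each of the $T$ levels would give only a quasipolynomial bound. Lemma 6.2 lets us lose a constant factor per level.

Let the *level* $\ell(v)$ be the largest $s$ with $v\in U_s$. Write $I_v=I_v^{U_{\ell(v)}}$, so that $\phi(I_v)\ge\gamma$. Put $M_{vi}=\phi(i\leftrightarrow v\mid I_v)$. By the definition of $I_v$ and Lemma 6.2,
$$M_{vv}=1,\qquad M_{vi}=0\ \text{ if }i\ne v\text{ and }\ell(i)\ge\ell(v),\qquad\sum_{v:\ell(v)=s}M_{vi}\le1\ \text{ for all }i,s.\tag{3}$$
View $a=\psi-\theta$ as a symmetric matrix with zero diagonal, and define
$$b_{uv}=\sum_{(i,j)\ne(u,v)}M_{ui}M_{vj}|a_{ij}|.$$

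**Lemma 7.1.** *Let $u\ne v$ and $\ell(u)\le\ell(v)$. The decreasing event*
$$\mathcal A=I_u\cap I_v\cap\Big\{\sum_{(i,j)\in C(u)\times C(v),\ (i,j)\ne(u,v)}|a_{ij}|\le4b_{uv}\Big\}$$
*has $\phi(\mathcal A)\ge\gamma^2/4$.*

*Proof.* For $K\ni u$, let $b(K)=\sum M_{vj}|a_{ij}|$, summed over $(i,j)\in K\times V$ other than $(u,v)$. Given $I_u$, the mean of $b(C(u))$ is $b_{uv}$. By Markov's inequality, with probability at least $\gamma/2$ both $I_u$ and $b(C(u))\le2b_{uv}$ hold.

Fix such a value $K$ of $C(u)$, and note that $v\notin K$. Let $A_K$ be the event that $I_v$ holds and
$$\sum_{(i,j)\in K\times C(v),\ (i,j)\ne(u,v)}|a_{ij}|\le2b(K).$$
This event is decreasing and determined by $C(v)$. Markov's inequality gives $\phi(A_K)\ge\gamma/2$. By (F4) and (F1),
$$\phi(A_K\mid C(u)=K)=\phi(A_K\mid\text{all edges meeting }K\text{ are closed})\ge\gamma/2.$$
Summing over $K$ proves the lemma. ∎

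**Lemma 7.2.** *Under the hypotheses of Proposition 5.3, $|a_{uv}|\le\rho+4b_{uv}$ whenever $\min\{\ell(u),\ell(v)\}\le t$.*

*Proof.* We may assume that $u\ne v$, that $\ell(u)\le\ell(v)$, and that $y=|a_{uv}|-4b_{uv}>0$. Generate $\omega_\theta$ and $\omega_{\hat\theta}$ from the same $X$ and $\xi$, so that $\omega_{\hat\theta}\subseteq\omega_\theta$. Here $C(\cdot)$ denotes clusters of $\omega_\theta$.

By Lemmas 2.1 and 7.1, $\omega_\theta\in\mathcal A$ with probability at least $\gamma^2/4$. In that case $C(u)\ne C(v)$. Consider
$$Z=\sum_{i\in C(u),\ j\notin C(u)}a_{ij}X_iX_j.$$
The terms with $j\in C(v)$ have a sum of magnitude at least $y$. Flipping $C(v)$ negates that sum and fixes the other terms. So $|Z|\ge y$ with conditional probability at least $1/2$.

By (2), the sets $\omega_\theta$ and $\omega_{\hat\theta}$ differ on $E_t$ with probability at most $2\sum_{e\in E_t}|\theta_e-\hat\theta_e|\le\gamma^2/16$. Hence, with probability at least $\gamma^2/16$, they agree on $E_t$, the event $\mathcal A$ holds, and $|Z|\ge y$.

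On this event $C(u)\cap U_t\subseteq\{u\}$, so every pair inside $C(u)$ belongs to $E_t$. Therefore $\hat C(u)=C(u)$ and $H_u(a)=Z$. A pair that leaves $C(u)$ and is not in $E_t$ must join $u$ to $U_t$. Thus
$$|H_u(\theta-\hat\theta)|\le\frac{\gamma^2}{32}+\sum_{w\in U_t\setminus\{u\}}|\theta_{uw}|\le\frac{\gamma^2}{32}+\log\frac1\gamma.$$
The last step uses (F3): the event $I_u$ has probability at least $\gamma$ and forces all these edges to be closed.

Lemma 3.1 now gives
$$L(\psi)-L(\theta)\ge\frac1{2e^2p}\cdot\frac{\gamma^2}{16}\cdot\gamma^2e^{-\gamma^2/16}\min\{y^2,1\}\ge\frac{\gamma^4}{256p}\min\{y^2,1\}.$$
It follows that $y\le\rho$. ∎

To finish, let $A_{r,s}$ be the sum of $|a_{uv}|$ over ordered pairs with $\ell(u)=r$ and $\ell(v)=s$. Summing Lemma 7.2 and using (3), for $\min\{r,s\}\le t$ we get
$$A_{r,s}\le p^2\rho+4\sum_{\substack{r'\le r,\ s'\le s\\(r',s')\ne(r,s)}}A_{r',s'}.$$
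Since $1+12\big((16/15)^2-1\big)<3$, induction on $r+s$ yields $A_{r,s}\le3p^2\rho\,16^{r+s-2}$. Finally, $r,s\le T$ and $16^{T-1}<p^4$, so $A_{r,s}\le3p^{10}\rho$. ∎

## 8 Learning from logarithmically many samples

This section allows arbitrary external fields. Write $\langle uv\rangle_{G,s}$ for the correlation in the zero-field ferromagnet on $G$ with all couplings equal to $s$.

### 8.1 The influence inequality

For a nonempty $B\subseteq V$, let $\phi^B$ be the random-cluster measure of $|\theta|$ with the nodes of $B$ identified. It does not depend on the fields.

**Proposition 8.1.** *For every Ising model, every node $v$, and all $\sigma^1,\sigma^2\in\{-1,+1\}^B$,*
$$\big|\mathsf P(X_v=+\mid X_B=\sigma^1)-\mathsf P(X_v=+\mid X_B=\sigma^2)\big|\le\phi^B(v\leftrightarrow B).$$

*Proof.* We use induction on the number of edges. The claim is trivial if $v\in B$ or if no edge leaves $B$. Otherwise take an edge $e=\{i,w\}$ with $i\in B$ and $w\notin B$. A subscript $-$ indicates that $e$ is deleted. Put
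$$R=e^{2|\theta_e|},\qquad m=\phi^B_-(w\leftrightarrow B),\qquad Y^*=\frac{1+m}{1-m}.$$
Then
$$\kappa:=\phi^B(e\text{ closed})=\frac1{1+(R-1)(1+m)/2}=\frac{1+Y^*}{1+RY^*}.$$

Let $\mu_k$ be the law of $X$ given $X_B=\sigma^k$. Let $\nu_k$ be the same law after deleting $e$ and adding $\frac12\log z$ to the field at $w$. We claim that a single $z>0$ satisfies
$$\mu_k\ge\kappa\nu_k\qquad\text{for }k=1,2.\tag{4}$$
The laws $\mu_k$ and $\nu_k$ agree conditionally on $X_w$, so it suffices to compare their marginals at $w$. If $\sigma^1_i=\sigma^2_i$, take $z=e^{2\theta_e\sigma^1_i}$. Otherwise, number the two conditions so that $\theta_e\sigma_i^1>0$.

With $e$ deleted, write the odds of $X_w=+$ under the two conditions as $tY$ and $t/Y$. Shift the field at $w$ to make $t=1$, and apply the induction hypothesis. This gives $|Y-1|/(Y+1)\le m$. Hence $Y\le Y^*$, and
$$\kappa\le\frac{1+Y}{1+RY}.\tag{5}$$

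Return to the original field. The odds under $\mu_1,\nu_1,\mu_2,\nu_2$ are $tYR$, $tYz$, $t/(YR)$ and $tz/Y$. For $z\in[1/R,R]$, we need to check (4) only at $X_w=-$ for $k=1$, and at $X_w=+$ for $k=2$. With $a=\kappa RY$ and $b=1-\kappa$, these two conditions read
$$tYz\ge at-b,\qquad\frac Y{tz}\ge\frac at-b.$$
The first bounds $z$ from below and holds at $z=R$. The second bounds $z$ from above and holds at $z=1/R$. So they have a common solution in $[1/R,R]$ unless both right-hand sides are positive and their product exceeds $Y^2$. If both are positive, then $a>b$, and (5) gives
$$(at-b)(a/t-b)\le(a-b)^2\le Y^2.$$
This proves (4).

Now write $\mu_k=\kappa\nu_k+(1-\kappa)\nu_k'$. Each $\nu_k'$ is a mixture of conditional laws given $X_{B\cup\{w\}}$ in the model with $e$ deleted. By induction, the difference we want to bound is at most
$$\kappa\,\phi^B_-(v\leftrightarrow B)+(1-\kappa)\,\phi_-^{B\cup\{w\}}(v\leftrightarrow B\cup\{w\}).$$
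Conditioning on the state of $e$ shows that this equals $\phi^B(v\leftrightarrow B)$. ∎

We will use the proposition as follows. Suppose the model has graph $G$ and $|\theta_e|\le\beta$. Given $X_W=x_W$, where $u,v\notin W$, the law of $(X_u,X_v)$ is proportional to $\exp(Jx_ux_v+h_ux_u+h_vx_v)$ for a unique $J=J_{uv}(x_W)$. Shifting the field at $v$ to make $h_v=0$ leaves $J$ unchanged, and makes the influence of $X_u$ on $X_v$ equal to $\tanh J$. Apply Proposition 8.1 to the conditioned model, with and without the edge $uv$. Together with Griffiths' inequality, this gives
$$|\tanh J|\le\langle uv\rangle_{G,\beta},\qquad|\tanh(J-\theta_{uv})|\le\langle uv\rangle_{G-W-uv,\,\beta}.\tag{6}$$

### 8.2 Small approximate separators

**Lemma 8.2.** *For all $\beta,\eta,\epsilon>0$ and $\delta\in(0,1)$, there is $K$ with the following property. In any graph $G$ with $\langle uv\rangle_{G,\beta+\eta}\le1-\delta$, some set $F$ of at most $K$ edges has $\langle uv\rangle_{G-F,\beta}\le\epsilon$.*

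*Proof.* Let $\phi_s$ be the random-cluster measure of $G$ with coupling $s$, and let $\omega_e$ indicate that $e$ is open. For an increasing event $A$,
$$\frac d{ds}\phi_s(A)=\frac2{1-e^{-2s}}\sum_e\operatorname{Cov}(\mathbf 1_A,\omega_e)\ge\frac1{\tanh s}\sum_e\operatorname{Cov}(\mathbf 1_A,\omega_e).\tag{7}$$

*Step 1: a cut with bounded total correlation.* For a set $S$ containing $u$ but not $v$, let
$$\Phi_s(S)=\sum_{xy\in G,\ x\in S,\ y\notin S}\langle ux\rangle_{G[S],s}.$$
By (F1) and (F3), $\operatorname{Cov}(\mathbf 1_A,\omega_e)\ge\tanh s\cdot\phi_s(e\text{ is closed and pivotal for }A)$. Take $A=\{u\leftrightarrow v\}$. Closed pivotal edges exist only when $u\not\leftrightarrow v$, and they are the edges joining $C(u)$ to $C(v)$. Given $C(v)=V\setminus S$, their expected number is $\Phi_s(S)$ by (F4). Thus (7) gives
$$-\frac d{ds}\log\phi_s(u\not\leftrightarrow v)\ge\min_S\Phi_s(S).$$
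Put $\beta'=\beta+\eta/2$ and integrate over $[\beta',\beta+\eta]$. Since $\Phi_s(S)$ increases with $s$, some $S$ has
$$\Phi_{\beta'}(S)\le\Lambda:=(2/\eta)\log(1/\delta).$$

*Step 2: small correlations decay.* On any graph, let $A$ be an increasing event of positive probability. Reveal the edges in a fixed order. Let $q_e$ and $q_e^A$ be the probabilities that $e$ is open given the earlier edges, under $\phi_s$ and $\phi_s(\cdot\mid A)$ respectively.

By (F1) and (F3), $q_e^A\ge q_e\ge\tanh s$. So the relative entropy of these two Bernoulli laws is at most
$$\frac{(q_e^A-q_e)^2}{q_e(1-q_e)}\le\frac{q_e^A-q_e}{\tanh s}.$$
Also $\mathsf E[q_e\mid A]\ge\phi_s(\omega_e=1)$ by (F1). The chain rule for relative entropy and (7) now give
$$\log\frac1{\phi_s(A)}\le\frac1{\tanh s}\sum_e\big(\phi_s(\omega_e=1\mid A)-\phi_s(\omega_e=1)\big)\le\frac d{ds}\log\phi_s(A).$$
Integrating, $\phi_\beta(A)\le\phi_{\beta'}(A)^{1+\eta/2}$.

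*Step 3: the separator.* Let $\lambda=(\epsilon/(\beta\Lambda))^{2/\eta}$. Let $F$ consist of the edges $xy$ leaving $S$, with $x\in S$, for which $\langle ux\rangle_{G[S],\beta'}\ge\lambda$. Then $|F|\le K:=\lceil\Lambda/\lambda\rceil$.

In $G-F$, the correlation of $u$ and $v$ is at most the magnetization of $u$ when all spins outside $S$ are $+$. By the GHS inequality [GHS70], this magnetization is concave in the strength of the resulting boundary field. Bounding it by its tangent at zero field and applying Step 2 gives
$$\langle uv\rangle_{G-F,\beta}\le\beta\sum_{xy\in G-F,\ x\in S,\ y\notin S}\langle ux\rangle_{G[S],\beta}\le\beta\lambda^{\eta/2}\Lambda=\epsilon.\qquad∎$$

### 8.3 The test

**Theorem 8.3.** *Fix $\alpha,\beta,\eta,\delta,\mu>0$. Consider Ising models with $\alpha\le|\theta_e|\le\beta$ on a graph $G$ with $\delta(G,\beta+\eta)\ge\delta$. Allow any fields such that $\mathsf P(X_v=+)\in[\mu,1-\mu]$ for all $v$. Then $G$ can be recovered with probability at least $1-\zeta$ from $O(\log(p/\zeta))$ samples, in time $p^{O(1)}\log(p/\zeta)$. The constants depend only on the five fixed parameters.*

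*Proof.* By the first bound in (6), $e^{2|J|}\le1/\delta$ under any conditioning. So revealing one more spin changes the odds of another by a factor at most $\delta^{-2}$. Hence every configuration of $k$ spins has probability at least $\mu^k\delta^{k^2}$.

Put $\epsilon=\alpha/13$, and let $K$ be given by Lemma 8.2 for accuracy $\tanh\epsilon$. Write $J_{uv}(W)$ for the value of $J$ when $X_W$ is all $+$. It is one quarter of the log odds ratio of $(X_u,X_v)$ under that conditioning. By Hoeffding's inequality, with probability at least $1-\zeta$, the empirical values $\hat J_{uv}(W)$ from $O(\log(p/\zeta))$ samples are within $\epsilon$ of the truth for all $u,v$ and $|W|\le2K$.

Fix $u,v$, and consider subsets of $V\setminus\{u,v\}$ of size at most $K$. Call such a set $S$ *stable* if
$$|\hat J_{uv}(S\cup S')-\hat J_{uv}(S)|\le4\epsilon\qquad\text{for every such set }S'.$$
The algorithm finds a stable set by exhaustive search. It declares $uv$ an edge if $|\hat J_{uv}(S)|>\alpha/2$.

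To see that this is correct, apply Lemma 8.2 to $G-uv$. Form $S^*$ by choosing, from each edge of $F$, an endpoint outside $\{u,v\}$. By the second bound in (6), $|J_{uv}(W)-\theta_{uv}|\le\epsilon$ whenever $W\supseteq S^*$. So $S^*$ is stable. For any stable $S$, taking $S'=S^*$ gives $|\hat J_{uv}(S)-\theta_{uv}|\le6\epsilon<\alpha/2$. ∎

Part 1 of Theorem 1.2 follows by choosing $\eta$ with $\beta+\eta<\beta^*$, and $\mu=1/2$.

## 9 Lower bounds

**Lemma 9.1.** *Suppose $\delta(G,\beta)<1/2$. Then there are distinct graphs $G_1,G_2$, each obtained from $G$ by edge deletion and relabeling, and models $\theta^k\in\Omega_{\alpha,\beta}(G_k)$ at total variation distance at most $t=e^{2\beta}\delta(G,\beta)$.*

*Proof.* Let $u,v$ attain $\delta(G,\beta)$, and give every edge coupling $\beta$. If $uv$ is an edge, take $G$ and $G-uv$.

Otherwise $u$ has a neighbor $w\ne v$, since $\delta(G,\beta)<1/2$. Let $G_1$ be $G$ with $vw$ deleted if present. Let $G_2$ be $G_1$ with $u$ and $v$ interchanged. Only $G_1$ contains $uw$.

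In both cases, the two models have the same law given $X_u=X_v$. Deleting one edge changes probabilities by a factor at most $e^{2\beta}$. So under each model, $X_u\ne X_v$ has probability at most $t$. ∎

*Proof of the lower bound in Theorem 1.1.* The bound is trivial if $\delta(\mathcal G,\beta)=1/2$. Otherwise apply Lemma 9.1 to a minimizing graph. With $n$ samples, the error probabilities under the two models sum to at least $1-nt$. Hence $n^*\ge1/(2t)$. ∎

*Proof of part 2 of Theorem 1.2.* Since $\delta(\mathcal G,\beta)=0$, we can apply Lemma 9.1 with $t\le1/2$ as small as we like, to a fixed graph on $p_0$ nodes. Take $m=\lfloor p/p_0\rfloor$ disjoint blocks, leaving any other nodes isolated. Give each block the model $\theta^1$ or $\theta^2$ according to an independent fair coin.

The two laws have a common mixture component of weight $1-t$. If $n\le(\log m)/(2t)$, then $m(1-t)^n\ge1$. So with probability at least $1-1/e$, some block draws all $n$ samples from the common component. The coin of that block is then independent of the data. Every estimator therefore errs with probability at least $(1-1/e)/2>1/4$.

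Thus $\liminf_p n^*(\mathcal G_p)/\log p\ge1/(2t)$, and $t$ can be arbitrarily small. ∎

## 10 Discussion

For zero-field models with arbitrary signs, the number $\delta$ replaces the degree as the measure of how hard a family of graphs is to learn. Our two algorithms have complementary weaknesses. The first has an absolute exponent in its runtime, but uses polynomially many samples. The second uses $O(\log p)$ samples, but its exponent depends on the class. It would be very interesting to obtain $\mathrm{poly}(1/\delta)\log p$ samples and runtime $\mathrm{poly}(p/\delta)$ together. This would also cover the case $\beta=\beta^*$ of Theorem 1.2 when $\delta(\mathcal G,\beta^*)>0$.

External fields raise a second question. Remark 4.2 treats them as couplings to one more node, which is wasteful when large fields balance each other. Theorem 8.3 needs only that no spin be nearly constant. We do not know whether the algorithmic guarantee of Theorem 1.1 holds under that weaker assumption.

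## References

[ATHW12] A. Anandkumar, V. Tan, F. Huang, A. Willsky. High-dimensional structure estimation in Ising models: local separation criterion. *Ann. Statist.*, 2012.

[Bes75] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.

[BHK06] J. van den Berg, O. Häggström, J. Kahn. Some conditional correlation inequalities for percolation and related processes. *Random Structures Algorithms*, 2006. arXiv:math/0408176.

[Bre15] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[CK25] G. Chandrasekaran, A. Klivans. Learning the Sherrington–Kirkpatrick model even at low temperature. *STOC*, 2025.

[CL68] C. Chow, C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory*, 1968.

[DSS23] J. Ding, J. Song, R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields*, 2023.

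[DT16] H. Duminil-Copin, V. Tassion. A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model. *Comm. Math. Phys.*, 2016.

[ES88] R. Edwards, A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.

[GH61] R. Gomory, T. Hu. Multi-terminal network flows. *J. SIAM*, 1961.

[GHS70] R. Griffiths, C. Hurst, S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.*, 1970.

[GM24] J. Gaitonde, E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. *STOC*, 2024.

[Gri06] G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

[Hig98] D. Higdon. Auxiliary variable methods for Markov chain Monte Carlo with applications. *JASA*, 1998.

[KM17] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

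[KN24] G. Kozma, S. Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397.

[New94] C. Newman. Disordered Ising systems and random cluster representations. In *Probability and Phase Transition*, 1994.

[SS12] A. Sly, N. Sun. The computational hardness of counting in two-spin models on $d$-regular graphs. *FOCS*, 2012.

[STDR14] K. Shanmugam, R. Tandon, A. Dimakis, P. Ravikumar. On the information theoretic limits of learning Ising models. *NIPS*, 2014.

[SW87] R. Swendsen, J.-S. Wang. Nonuniversal critical dynamics in Monte Carlo simulations. *Phys. Rev. Lett.*, 1987.

[SW12] N. Santhanam, M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inform. Theory*, 2012.

[TR14] R. Tandon, P. Ravikumar. Learning graphs with a few hubs. *ICML*, 2014.

[VMLC16] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NIPS*, 2016.

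[WSD19] S. Wu, S. Sanghavi, A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*, 2019.

[WSN13] R. Wu, R. Srikant, J. Ni. Learning loosely connected Markov random fields. *Stochastic Systems*, 2013.
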